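# Sample Complexity of Adaptive Low-Sensitivity Queries on Bounded Universes

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to one logarithmic factor, the number $n$ of samples needed to answer $k$ adaptively chosen low-sensitivity queries about a distribution on $d$-bit records. Our first result is a mechanism that reaches accuracy $\alpha$ with $O(d\log k/\alpha^4)$ samples. Our second result shows that, for large $k$ and $d\ge 7\log_2 n$, no mechanism improves on this by more than a factor $O(\log n)$. The lower bound holds even if every query is a training error and only the last query is adaptive. Hence low-sensitivity queries are polynomially harder than statistical queries in the dimension, limiting the number of adaptive rounds barely helps, and the dependence $\alpha^{-3}$ stated in earlier work cannot be attained.

## 1 Introduction

Adaptive data analysis studies what can be inferred from one dataset when each question depends on the previous answers (Dwork et al., 2015; Hardt & Ullman, 2014). Two basic families of questions are statistical queries and low-sensitivity queries. A statistical query asks for the mean of a bounded function. A low-sensitivity query (Bassily et al., 2016) asks for the expected value of any statistic that no single record can change by much.

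**Motivation.** Many quantities reported in machine learning are of the second kind. Examples are the training error of the best model in a class, the cost of the best clustering, and the loss of a generative model against its best critic. When records have $d$ bits, exponentially many such queries can be answered, but the optimal sample size has been open since the work of Bassily et al. (2016). Their upper bound is linear in $d$, whereas the known lower bounds grow like $\sqrt d$. It is also natural to ask whether an analyst who adapts only once is easier to serve, as is the case for statistical queries.

### 1.1 Notations and Preliminaries

The universe $\mathcal X$ has $2^d$ elements, and a sample is a tuple $S=(x_1,\dots,x_n)\in\mathcal X^n$. Logarithms are natural unless a base is shown, and $c,C$ denote positive universal constants whose values may change. Our rates are expressed through
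$$\Phi(k,m)=m\log(1+k/m).$$
This function is of order $k$ when $k\le m$, and of order $m\log k$ when $k\ge m^2\geq 4$. It is increasing in $m$, and $\Phi(k,sm)\ge s\,\Phi(k,m)$ for $0<s\le1$.

**Queries.** A *low-sensitivity query* is a map $q:\mathcal X^n\to[0,1]$ whose value changes by at most $1/n$ when one record is replaced. Its value on a distribution $P$ is
$$q(P)=\mathbb E_{S'\sim P^n}[q(S')].$$
A *training error* is a query of the form
$$q(S)=\inf_{f\in\mathcal F}\frac1n\sum_{i=1}^n f(x_i),\qquad \mathcal F\subseteq[0,1]^{\mathcal X}.$$
Every training error has low sensitivity. A *statistical query* is the case where $\mathcal F$ has one element.

**Accuracy.** An analyst chooses $P$, and a mechanism receives $S\sim P^n$. The analyst does not see $S$, and the mechanism does not see $P$. For $t=1,\dots,k$, the analyst sends a low-sensitivity query $q_t$ and receives an answer $a_t$. Both parties may be randomized and are computationally unbounded. We write $\alpha_{\rm ad}(n,k,d)$ for the infimum of the $\alpha$ such that some mechanism guarantees
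$$\mathbb P\Big[\max_t|a_t-q_t(P)|>\alpha\Big]\le\frac13$$
against every analyst.

We define $\alpha_{\rm one}(n,k,d)$ in the same way for a much weaker analyst, who asks only training errors and sends the first $k-1$ of them in a single batch. Clearly $\alpha_{\rm one}\le\alpha_{\rm ad}$.

### 1.2 Related Works

The upper bounds for this problem come from differential privacy. Bassily et al. (2016) proved that a private mechanism that is accurate on its sample is accurate on the population, and Jung et al. (2020) gave a second proof. It follows that $\tilde O(\sqrt k/\alpha^2)$ samples suffice for low-sensitivity queries, a bound whose logarithmic factors were improved by Dagan & Kur (2022). For statistical queries on a bounded universe, $\tilde O(\sqrt d\log k/\alpha^3)$ samples suffice. For low-sensitivity queries, Bassily et al. (2016, Table 1 and Section 6.1 of the arXiv version) invoke the median mechanism of Roth & Roughgarden (2010) and state the bound $\tilde O(d\log k/\alpha^3)$. They point out that a significant gap separates their upper bounds from the known lower bounds. We return to their statement in Section 3.3.

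The known lower bounds concern statistical queries. Hardt & Ullman (2014) and Steinke & Ullman (2015) showed that $\tilde\Omega(\min\{\sqrt k,\sqrt d\}/\alpha)$ samples are necessary. Nissim et al. (2018) obtained $\tilde\Omega(\sqrt k/\alpha^2)$ when $d$ exceeds $k$, for mechanisms that prevent the analyst from finding any query that overfits. In the regime of many queries, Lyu & Talwar (2024) proved the bound $\tilde\Omega(\sqrt d\log k/\alpha^2)$ for all mechanisms, and gained a factor $1/\alpha$ for mechanisms that are also accurate on the sample. Gribelyuk et al. (2026) recently revisited the dependence on $\alpha$ for statistical queries.

Our lower bound differs from these in three ways. It is linear in $d$, which is impossible for statistical queries. It reaches $\alpha^{-4}$ while assuming only accuracy on the population. Finally, it uses one adaptive step, whereas the attacks above need many rounds, since a few rounds of statistical queries can be handled by splitting the sample.

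Nonlinear queries have also been shown to be hard in other models. De (2012) separates them from counting queries under pure differential privacy, and Rapoport et al. (2025) study concentrated queries on correlated data. We impose no privacy constraint, and our records are independent.

### 1.3 Our Contributions

For all $n\ge3$, $k\ge1$ and $d\ge7\log_2n$, we prove
$$c\min\left\{1,\frac{\Phi(k,nd/\log n)^{1/4}}{\sqrt n}\right\}\ \le\ \alpha_{\rm one}\ \le\ \alpha_{\rm ad}\ \le\ C\min\left\{1,\frac{\Phi(k,nd)^{1/4}}{\sqrt n}\right\}.\tag{1}$$
The two sides always agree within a factor $O((\log n)^{1/4})$, and they agree within a constant when $k\le nd/\log n$. For the upper bound, we design a median mechanism whose tests adapt to the set of samples that remain possible. For the lower bound, we develop a tracing attack that needs no interaction, in which the nuisance parameters of a regression problem do the work usually done by adaptive queries.

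## 2 Information and Tracing

A transcript that carries little information about the sample cannot be used to overfit. Let $\mathrm{MI}$ denote mutual information, and let $S_{-i}$ be the sample without its $i$th record.

**Theorem 2.1.** *Let $S\sim P^n$. Let $T$ be a random variable with conditional law $\mathcal T_S$ that determines low-sensitivity queries $q_1,\dots,q_k$.*

*(i) We have*
$$\mathbb E\max_t|q_t(S)-q_t(P)|\le\sqrt{\frac{\mathrm{MI}(S;T)+\log 2k}{2n}}.$$

*(ii) For any laws $\mathcal T^i$ depending only on $S_{-i}$, we have $\mathrm{MI}(S;T)\le\sum_{i=1}^n\mathbb E\,\mathrm{KL}(\mathcal T_S\,\|\,\mathcal T^i)$.*

Part (i) is an information bound in the style of Russo & Zou (2016). To handle statistics that are not averages, it combines a change of measure with the exponential moment bound of McDiarmid (1989), as Ohana et al. (2023) and Mbacke et al. (2023) do for distances between empirical measures. Part (ii) is due to Feldman & Steinke (2018). We recall both proofs in Appendix A.1.

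In the other direction, accurate answers reveal who is in the sample. A tracing attack gives each individual a score that correlates their data with the errors of the answers (Bun et al., 2014; Cai et al., 2023). The scores of the sampled individuals must have a large sum, but a mechanism can concentrate this sum on a few of them. Steinke & Ullman (2015) and Nissim et al. (2018) prevent this by removing individuals with large scores from later queries, which is why their attacks are interactive. We will avoid the interaction by means of the following theorem of Kashin (1977), in the form given by Szarek (1978); see Pisier (1989, Chapter 6).

**Theorem 2.2.** *There is a universal $\kappa\in(0,1]$ with the following property. For $N\ge4$, a uniformly random subspace $W\subseteq\mathbb R^N$ of any fixed dimension at most $3N/4$ satisfies, with probability greater than $1/2$,*
$$\|v\|_1\ge\kappa\sqrt N\,\|v\|_2\quad\text{for all }v\in W.\tag{2}$$

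## 3 Bounds for Low-Sensitivity Queries

We now state the two sides of (1) and outline their proofs. Complete proofs are in Appendix A.

### 3.1 Upper bounds

**Theorem 3.1.** *Let $n,k,d\ge1$.*

*(i) There is a mechanism such that, against every analyst,*
$$\mathbb E\max_t|a_t-q_t(P)|\le C\left(\frac dn\log\Big(2+\frac k{nd}\Big)\right)^{1/4}.$$

*(ii) There is a mechanism such that, against every analyst,*
$$\mathbb E\max_t|a_t-q_t(P)|\le C\,\frac{k^{1/4}}{\sqrt n}.$$

*Proof Idea.* As in Roth & Roughgarden (2010), the mechanism for (i) keeps the set $V$ of samples consistent with the transcript. It proposes the median of the query over $V$ and runs a randomized test of that proposal. Each rejection halves $V$, so there are at most $nd$ rejections. A standard test has a rejection probability that rises from about $1/k$ to $1$, and it leaks an amount of information proportional to $\log^2k$ per rejection.

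We choose the position and steepness of the test from the tail of the query over $V$. A steep test is used only where the tail is so thin that a rejection removes many bits from $\log_2|V|$. A gentle test is used only when an acceptance also removes part of $V$. In both cases, the leak per bit removed is proportional to $\log(2+k/(nd))$. Theorem 2.1 then gives (i).

Part (ii) is a version of the known bound without logarithms, included to cover small $k$. Like Dagan & Kur (2022), we add bounded noise. $\square$

The upper bound in (1) follows from Markov's inequality, using (ii) when $k\le nd$ and (i) otherwise.

### 3.2 Lower bounds

**Theorem 3.2.** *Let $n\ge3$, $k\ge1$ and $d\ge7\log_2n$. There is an analyst who asks at most $k$ training errors, all but the last of which are fixed in advance and do not depend on $P$, such that every mechanism satisfies*
$$\max_t|a_t-q_t(P)|\ge c\min\left\{1,\frac{\Phi(k,nd/\log n)^{1/4}}{\sqrt n}\right\}$$
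*with probability at least $0.45$.*

*Proof Idea.* The population consists of order $n$ users. Each record holds $R\approx d/\log n$ labels, one for each of $R$ linear regression problems. Each problem has order $n$ coefficients, and every coefficient can be read from the expected value of a suitable training error. Thus $R$ labels per record support order $nR$ tracing queries.

The analyst scores the users one regression problem at a time and freezes those whose scores become large. Each problem also has nuisance coefficients that are never queried. By Theorem 2.2, a shift of these coefficients gives weight zero to the frozen users and small weights to all others. The shift has Jacobian one, so it does not affect the change of variables that forces the scores of sampled users to have a large negative sum. Freezing therefore takes place inside the analyst's computation, after all the answers have arrived.

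The scores yield a set $U$ in which the sample has fewer users than a fresh sample would have on average. The analyst shares a secret bit among the users of $U$ (Shamir, 1979), with a threshold between these two counts. The population value of the last query depends on the bit, and the mechanism has no information about it.

To gain the factor $\log k$, we run the construction in about $\log k$ groups and query all subset sums. This composition with reconstruction (Dinur & Nissim, 2003) follows Bun et al. (2014). $\square$

In terms of sample size, the two theorems read as follows.

**Corollary 3.3.** *Let $k\ge2$, $n\geq 3$ and $0<\alpha\le c$.*

*(i) If $n\ge Cd\log k/\alpha^4$, then $\alpha_{\rm ad}(n,k,d)\le\alpha$.*

*(ii) If $d\ge7\log_2n$, $k\ge(nd)^2$ and $\alpha_{\rm one}(n,k,d)\le\alpha$, then $n\log n\ge c\,d\log k/\alpha^4$.*

### 3.3 Rate of convergence

For many queries, the optimal error is $(d\log k/n)^{1/4}$, up to a factor $(\log n)^{1/4}$. At constant accuracy, the sample size is therefore nearly linear in $d$, against $\sqrt d$ for statistical queries. The contrast is larger with one adaptive step. Sample splitting then answers statistical queries with error $O(\sqrt{\log k/n})$ on any universe. By Theorem 3.2, $n^2$ fixed training errors followed by one adaptive training error force a constant error once $d\ge7n\log_2n$.

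Our lower bound is incompatible with the sample size $\tilde O(d\log k/\alpha^3)$ stated by Bassily et al. (2016). For $k=n$ and $d=\lceil7\log_2n\rceil$, that bound would give error $\tilde O(n^{-1/3})$, whereas (1) shows that the optimal error has order $n^{-1/4}$. Their transfer theorem is not affected. The discrepancy appears to lie in the instantiation of the median mechanism. For nonlinear queries, that mechanism may make $nd$ updates, and its usual analysis then leads to $\tilde O(d\log^2k/\alpha^4)$ samples.

## 4 Conclusion and Future Works

We determined the optimal error for adaptive low-sensitivity queries on a bounded universe within a factor $O((\log n)^{1/4})$. Within the same factor, one adaptive training error is as harmful as a fully adaptive sequence of arbitrary low-sensitivity queries.

We do not know which side of (1) is tight when $k>nd/\log n$. The gap arises because each label in our construction takes order $\log n$ bits. Our lower bound also does not cover $d<7\log_2n$. Finally, it uses the standard convention that $q(P)$ refers to a fresh sample of the same size as the mechanism's. Statistics defined on smaller batches interpolate between our setting and statistical queries, and their optimal rates remain to be found.

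## A Proofs

### A.1 Preliminaries

We use two standard facts about a function $Z$ of independent variables (Boucheron et al., 2013).

- If changing the $i$th variable changes $Z$ by at most $c_i$, then $\mathbb Ee^{\lambda(Z-\mathbb EZ)}\le\exp(\lambda^2\sum_ic_i^2/8)$ for all real $\lambda$ (McDiarmid).
- If $Z^{(i)}$ is the value after resampling the $i$th variable, then $\operatorname{Var}Z\le\frac12\sum_i\mathbb E(Z-Z^{(i)})^2$ (Efron–Stein).

*Proof of Theorem 2.1.* Let $Y(S,T)=\max_t|q_t(S)-q_t(P)|$. If $S'\sim P^n$ is independent of $T$, McDiarmid's bound gives $\mathbb Ee^{\lambda Y(S',T)}\le2k\,e^{\lambda^2/(8n)}$ for $\lambda>0$. By the Donsker–Varadhan inequality,
$$\lambda\,\mathbb EY(S,T)\le\mathrm{MI}(S;T)+\log2k+\frac{\lambda^2}{8n}.$$
Optimizing over $\lambda$ proves (i). Since the records are independent,
$$\mathrm{MI}(S;T)=\sum_i\mathrm{MI}(x_i;T\mid x_1,\dots,x_{i-1})\le\sum_i\mathrm{MI}(x_i;T\mid S_{-i}).$$
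The $i$th term on the right is the minimum of $\mathbb E\,\mathrm{KL}(\mathcal T_S\|\mathcal T^i)$ over laws $\mathcal T^i$ depending only on $S_{-i}$. This proves (ii). $\square$

**Lemma A.1.** *Suppose that $T$ is generated in a bounded number of steps. Each step outputs a draw from a density $p_{f(S)}$, where the family $(p_u)_{u\in\mathbb R}$ and the function $f$ are determined by the earlier outputs, and $f$ changes by at most $1/n$ when one record is replaced. Define the cost of the step as*
$$\int\sup_{|u-f(S)|\le1/n}\big(\sqrt{p_u}-\sqrt{p_{f(S)}}\big)^2 .$$
*Then $\mathrm{MI}(S;T)$ is at most $3n$ times the expected total cost.*

*Proof.* Fix $i$ and a step. Let $p=p_{f(S)}$, and let $\bar p$ be the pointwise maximum of $p_{f(S')}$ over all $S'$ with $S'_{-i}=S_{-i}$. As the reference for this step we take the normalized maximum $\tilde p=\bar p/\int\bar p$ (Shtarkov, 1987), which does not depend on $x_i$. Put $s=\sqrt{p/\bar p}\in[0,1]$. Using $\log y\le y-1$ twice,
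$$\mathrm{KL}(p\|\tilde p)=\int2\bar p\,s^2\log s+\log\int\bar p\le\int\bar p\,\big(2s^2(s-1)+1-s^2\big)=\int\bar p\,(1-s)^2(2s+1).$$
This is at most $3\int(\sqrt{\bar p}-\sqrt p)^2$, hence at most three times the cost. The chain rule for the KL divergence and Theorem 2.1(ii) conclude the proof. $\square$

### A.2 Proof of Theorem 3.1

By conditioning on the analyst's coins, we may assume that $P$ is fixed and that the analyst is deterministic.

**(i)** Let $J$ be the least integer with $2^J\ge\log_2(2+k/(nd))$. If $2^Jd>n$, the constant answer $1/2$ proves the claim. Otherwise put $\sigma=3(2^Jd/n)^{1/4}$, so that $n\sigma\ge3\cdot2^J$. For $0\le j\le J$, define
$$\delta_j=\sigma2^{(j-J)/2},\qquad\varepsilon_j=2^{-2^{j+1}},\qquad\beta_j=\frac{3\cdot2^j}{\delta_j},\qquad\chi_j(u)=\min\Big\{\frac\pi2,\ \varepsilon_j\big(e^{\beta_j\max(u,0)}-1\big)\Big\}.$$
Then $\beta_j\le n$. Moreover, $\chi_j(u)=0$ for $u\le0$, and $\chi_j(u)=\pi/2$ for $u\ge\delta_j$. Set $u_0=0$ and $u_{j+1}=u_j+\delta_j$, and note that $u_{J+1}\le4\sigma$.

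*The mechanism.* Start with $V=\mathcal X^n$. Given a query $q$, a *round* computes a median $a$ of $q$ over $V$. It then runs the following test for $f=q-a$ and for $f=a-q$, using the same $V$ for both.

1. Let $j$ be the least index below $J$ such that more than a fraction $\varepsilon_j$ of $V$ has $f>u_{j+1}$. If there is none, let $j=J$.
2. Draw a bit that equals $1$ with probability $p=\sin^2\chi_j(f(S)-u_j)$.
3. If the bit is $1$, retain the elements of $V$ with $f>u_j$. Otherwise, retain those with $f\le u_{j+1}$.

The new $V$ consists of the elements retained by both tests. If both bits are $0$, the mechanism answers $a$. Otherwise it runs another round on the same query. Let $T$ be the sequence of all bits, which determines all queries and answers.

*Accuracy on the sample.* The true sample is always retained, so every answer satisfies $|a-q(S)|\le4\sigma$. At the selected level $j$, at most a fraction $2^{-2^j}$ of $V$ has $f>u_j$. This holds for $j=0$ because $a$ is a median, and for $j\ge1$ by the minimality of $j$. A bit equal to $1$ therefore decreases $\log_2|V|$ by at least $2^j$. In particular, there are at most $k+nd$ rounds in total.

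*Information.* The function $\log(\chi_j+\varepsilon_j)$ is $\beta_j$-Lipschitz and $\beta_j\le n$. Hence, for $|u'-u|\le1/n$,
$$|\chi_j(u')-\chi_j(u)|\le\frac{2\beta_j}n\big(\chi_j(u)+\varepsilon_j\big).$$
The square roots of the two outcome probabilities are $\sin\chi_j$ and $\cos\chi_j$, and $\chi_j\le\frac\pi2\sin\chi_j$. Since $2^j\varepsilon_j\le1$, the cost of a test is at most
$$\frac{C\beta_j^2}{n^2}(p+\varepsilon_j^2)\le\frac{C2^J}{n^2\sigma^2}\big(2^jp+\varepsilon_j\big).\tag{3}$$

Let $Y$ be the expected decrease of $\log_2|V|$ during the round, given $S$ and the earlier rounds. We have seen that $Y\ge2^jp$. If $j<J$, then either outcome decreases $\log_2|V|$ by at least $\varepsilon_j$, so $Y\ge\varepsilon_j$. In all cases, $2^jp+\varepsilon_j\le2Y+\varepsilon_J$.

The total decrease is at most $nd$, and $\varepsilon_J\le nd/(k+nd)$. The expected sum of $2^jp+\varepsilon_j$ over all tests is thus at most $4nd+2(k+nd)\varepsilon_J\le6nd$. By (3) and Lemma A.1,
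$$\mathrm{MI}(S;T)\le C2^Jd/\sigma^2\le C\sqrt{2^Jnd}.$$
Since $2^J\le n$, we also have $\log2k\le\log(2nd)+2^J\le C\sqrt{2^Jnd}$. Theorem 2.1(i) now bounds the expected maximal error by $4\sigma+C(2^Jd/n)^{1/4}$, as required.

**(ii)** Put $\sigma=k^{1/4}/\sqrt n\geq 1/n$. Answer $q_t(S)+\sigma Z_t$, where the $Z_t$ are independent with density $\frac32(1-|z|)_+^2$. The square root of the density of an answer is Lipschitz with constant $(3/2)^{1/2}\sigma^{-3/2}$. The integrand in Lemma A.1 vanishes outside an interval of length $4\sigma$, so each step costs at most $6/(n\sigma)^2$. Hence $\mathrm{MI}(S;T)\le18\sqrt k$. Since $|Z_t|\le1$ and $\log 2k\le2\sqrt k$, Theorem 2.1(i) gives the claim. $\square$

### A.3 Proof of Theorem 3.2

Let $\varphi(t)=1/(\pi\cosh t)$. This is a symmetric probability density with $(\log\varphi)'=-\tanh$ and $|(\log\varphi)''|\le1$. With $\kappa$ from Theorem 2.2, put $\eta=\kappa^2/16$. Choose $A>0$ such that $\varphi$ gives mass at most $\eta/4$ to $\{|t|>A\}$, and define the universal constants
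$$B=\frac{2(2A+1)}\kappa,\qquad\theta=\frac\eta{B+2},\qquad C_0=\frac{16}{\eta^2},\qquad\nu_0=4^{-2C_0},\qquad L=\sqrt{\frac{5000}{\nu_0\eta}}.$$

The construction has $\ell$ groups of $N$ users. Each group has $R$ regression problems, called *blocks*, and each block has $b$ queried coefficients. Write
$$M=\ell N,\qquad K=Rb,\qquad\rho=K^{1/4}/\sqrt N,$$
and assume
$$4\mid N,\qquad b\le N/4,\qquad C_0M\le n\le2C_0M,\qquad K_0\le K\le N^2.\tag{4}$$
In particular, $\rho\le1$. Here $K_0\ge10^6$ is a sufficiently large universal constant. The other constants in Lemmas A.2–A.4 do not depend on it.

We begin with the design matrix. Part (ii) below is a Kashin representation (Lyubarskii & Vershynin, 2010) with prescribed zeros.

**Lemma A.2.** *There are matrices $G\in\mathbb R^{N\times b}$ and $H\in\mathbb R^{N\times N/4}$ such that $D=[G\ H]$ has the following properties.*

*(i) For every $\Delta$, at least $4\eta N$ coordinates of $D\Delta$ have absolute value at least $\kappa\|\Delta\|_2/2$.*

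*(ii) For every $h\in\mathbb R^b$ and $F\subseteq[N]$ with $|F|\le4\eta N$, there is $\gamma=\gamma(h,F)$ such that $v=Gh+H\gamma$ vanishes on $F$, and both $\|v\|_\infty$ and $\|\gamma\|_2$ are at most $2\|h\|_2/\kappa$.*

*Proof.* Take a uniformly random orthonormal basis $o_1,\dots,o_N$. Let $G$ have columns $\sqrt No_j$ for $j\le b$, and let $H$ have columns $\sqrt No_j$ for $N/4<j\le N/2$. Then $\|D\Delta\|_2=\sqrt N\|\Delta\|_2$. By Theorem 2.2, we can fix the basis so that (2) holds both on the range of $D$ and on $W=(\operatorname{range}H)^\perp$.

For (i), let $\|\Delta\|_2=1$, and let $m$ be the number of coordinates in question. Then $\kappa N\le\|D\Delta\|_1\le\kappa N/2+\sqrt{mN}$, so $m\ge\kappa^2N/4=4\eta N$.

For (ii), every $y\in W$ satisfies
$$\sum_{i\notin F}|y_i|\ge\big(\kappa\sqrt N-\sqrt{|F|}\big)\|y\|_2\ge\frac\kappa2\sqrt N\|y\|_2 .$$
Hence $|\langle Gh,y\rangle|\le(2\|h\|_2/\kappa)\sum_{i\notin F}|y_i|$ on $W$. By the Hahn–Banach theorem, this functional on $W$ extends to a functional $\langle v,\cdot\rangle$ on $\mathbb R^N$ with the same bound. Then $v$ vanishes on $F$ and $\|v\|_\infty\le2\|h\|_2/\kappa$. Since $v-Gh$ is orthogonal to $W$, it equals $H\gamma$ for some $\gamma$. Finally, $\|\gamma\|_2\le\|v\|_2/\sqrt N\le\|v\|_\infty$. We take the admissible $\gamma$ of least norm, which is a Borel function of $h$. $\square$

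**The population.** The users are the pairs $u=(g,i)\in[\ell]\times[N]$. For each block $(g,r)\in[\ell]\times[R]$, the analyst independently draws:

- queried coefficients $z_{g,r}$, uniform on $[-1,1]^b$;
- nuisance coefficients $w_{g,r}\in\mathbb R^{N/4}$, where the coordinates of $w_{g,r}/N$ are independent with density $\varphi$;
- noise $e_{g,r}\in\mathbb R^N$, with independent coordinates of density $\varphi$.

The labels of the block are
$$y_{g,r}=Gz_{g,r}+Hw_{g,r}+e_{g,r}.$$
Let $\mathbb F$ be a finite field with $M<|\mathbb F|\le2M$, and identify the users with distinct nonzero elements of $\mathbb F$. Each user also receives an independent uniform key in $\mathbb F$.

The record of user $(g,i)$ consists of its name, its key, and the labels $y_{g,1,i},\dots,y_{g,R,i}$, clipped to $[-n^3,n^3]$ and rounded to multiples of $1/n$. There are at most $M|\mathbb F|(2n^4+1)^R\le n^{7R}$ possible records. If $d\ge7R\log_2n$, we can encode them in $\mathcal X$, reading unused elements as a fixed record.

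The distribution $P$ is uniform on the $M$ records of the users. The names in a sample are therefore independent of all labels and keys. The users who appear in the mechanism's sample are called *members*, and we denote their set by $I$.

**The fixed queries.** Let $\psi(t)=\min\{1,(|t|-A)_+\}$, and let $D_i$ be the $i$th row of $D$. For a record $x$, write $(g(x),i(x))$ for its name and $y_r(x)$ for its $r$th stored label. For $j\le b$, define
$$Q_{g,r,j}(S)=\inf_{\substack{\zeta\in\mathbb R^{b+N/4}\\|\zeta_j|\le B+1}}\Big\{\theta\zeta_j+\frac\ell n\sum_{x\in S:\,g(x)=g}\psi\big(y_r(x)-D_{i(x)}\zeta\big)\Big\},$$
where the sum counts multiplicities. For every $r$, every $j\le b$ and every nonempty $E\subseteq[\ell]$, the analyst asks
$$q_{E,r,j}=\frac1{2\ell}\sum_{g\in E}(Q_{g,r,j}+\eta).$$
These $(2^\ell-1)K$ queries do not depend on $P$. Each is the training error of the class of $[0,1]$-valued functions
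$$x\mapsto\frac1{2\ell}\sum_{g\in E}(\theta\zeta^g_j+\eta)+\frac12\mathbf 1_{[g(x)\in E]}\,\psi\big(y_r(x)-D_{i(x)}\zeta^{g(x)}\big),$$
indexed by the tuples $(\zeta^g)_{g\in[\ell]}$ with $|\zeta_j^g|\le B+1$.

The statistic $Q_{g,r,j}$ is a biased estimate of $\theta z_{g,r,j}$. The next lemma shows that its bias is close to a known constant.

**Lemma A.3.** *There are deterministic numbers $m_1,\dots,m_b$ such that, over the draw of the population,*
$$\mathbb E\big|Q_{g,r,j}(P)-\theta z_{g,r,j}-m_j\big|\le C/\sqrt N.$$

*Proof.* Fix the block and drop its indices. Let $S'\sim P^n$, and let $p_i$ be $\ell/n$ times the multiplicity of user $(g,i)$ in $S'$. Then $\mathbb Ep_i=1/N$ and $\mathbb E(\sum_ip_i)^2\le2$. Put
$$Z=\sum_i\Big|p_i-\frac1N\Big|+\frac1N\big|\{i:|e_i|>A\}\big|.$$
We have $\mathbb EZ\le\sqrt{M/n}+\eta/4\le\eta/2$.

Resampling one name in $S'$ changes the first term by at most $2\ell/n$, and it changes it with probability at most $2/\ell$. By the Efron–Stein inequality, that term has variance at most $4\ell/n\le4/N$. The second term is independent of it and has variance at most $1/N$. Hence $\mathbb P[Z>\eta]\le C/N$.

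If all coordinates of $w/N$ and $e$ are at most $N$ in absolute value, then $\|y\|_\infty\le2N^3\le n^3$, and no label of the block is clipped. This also fails with probability at most $C/N$. Call the outcome *good* if $Z\le\eta$ and no label of the block is clipped.

Define
$$\mathcal L(\Delta)=\sum_ip_i\,\psi(e_i-D_i\Delta),\qquad\Psi=\min_{\|\Delta\|_2\le B}\{\theta\Delta_j+\mathcal L(\Delta)\}.$$
With exact labels, the objective defining $Q_j(S')$ at $\zeta=(z,w)+\Delta$ equals $\theta z_j+\theta\Delta_j+\mathcal L(\Delta)$. Every feasible $\Delta$ has $\theta|\Delta_j|\le\eta$, and every $\Delta$ with $\|\Delta\|_2\le B$ is feasible.

On a good outcome, $\mathcal L(0)\le Z\le\eta$. If $\|\Delta\|_2\ge B$, Lemma A.2(i) gives $4\eta N$ indices with $|D_i\Delta|\ge2A+1$. Each has loss $1$ unless $|e_i|>A$, so $\mathcal L(\Delta)\ge4\eta-Z\ge3\eta$. Such a $\Delta$ is therefore worse than $\Delta=0$. Since $\psi$ is $1$-Lipschitz, accounting for the rounding gives
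$$|Q_j(S')-\theta z_j-\Psi|\le\frac1n\sum_ip_i$$
on good outcomes. On all outcomes, the left side is at most $2\eta+\sum_ip_i$. By the Cauchy–Schwarz inequality, its expectation is at most $C/\sqrt N$.

Finally, $\mathbb E[\Psi\mid e]$ changes by at most $\mathbb Ep_i=1/N$ when $e_i$ is changed, so its variance is at most $1/N$. The lemma follows with $m_j=\mathbb E\Psi$, by averaging over the names in $S'$. $\square$

Let $\nu=(1-1/M)^n\ge\nu_0$ be the probability that a given user is not a member. The *deficit* of a set $U$ of users is
$$\operatorname{def}(U)=(1-\nu)|U|-|U\cap I|.$$
It compares the expected number of users of $U$ in a fresh sample with their number in the mechanism's sample. Put $\epsilon=\kappa\rho/100$ and $\alpha_0=\theta\epsilon/1600$.

**Lemma A.4.** *There is a universal $c_1>0$ such that the analyst can compute, from the answers and its own draws $(z,w,e)$, a random set $U$ with the following property. For every mechanism, with probability at least $0.9$, either some fixed query is answered with error greater than $\alpha_0$, or $\operatorname{def}(U)\ge c_1\rho M$.*

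*Proof.* We will discard seven events, each of probability at most $0.01$.

*Step 1: estimating the coefficients.* For each $(r,j)$, choose $\hat Q\in\mathbb R^\ell$ to minimize the largest difference, over $E$, between $\frac1{2\ell}\sum_{g\in E}(\hat Q_g+\eta)$ and the answer to $q_{E,r,j}$. Set $\hat z_{g,r,j}=(\hat Q_g-m_j)/\theta$. These estimates depend only on the answers.

Suppose that all answers have error at most $\alpha_0$. Then every subset sum of $(\hat Q_g-Q_{g,r,j}(P))_g$ is at most $4\alpha_0\ell$ in absolute value, so this vector has $\ell_1$ norm at most $8\alpha_0\ell$. By Lemma A.3 and Markov's inequality, outside a first event, the average of $|\hat z-z|$ over all $\ell K$ coordinates is at most
$$\frac{8\alpha_0+100C/\sqrt N}\theta\le\frac\epsilon{100},$$
provided $K_0$ is large. In that case,
$$\text{at most }0.01\,\ell K\text{ coordinates have }|\hat z-z|\ge\epsilon.\tag{5}$$

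*Step 2: the scores.* This step and Steps 3 and 4 do not assume that the answers are accurate. Put
$$\mu=\frac{2\epsilon\sqrt b}\kappa=\frac{\rho\sqrt b}{50},\qquad\sigma=\mu\sqrt R=\frac{\rho\sqrt K}{50},\qquad\tau=L\sigma.$$
Every user starts with score $s_u=0$, and is *frozen* when $|s_u|>\tau$. In each group $g$, the analyst processes the blocks $r=1,\dots,R$ in order. Let $F_{g,r}\subseteq[N]$ be the users of the group who are frozen before block $r$.

If $|F_{g,r}|>4\eta N$, the block is skipped, and we set its $h$, $\gamma$ and $v$ below to zero. Otherwise, define
$$h_j(t)=(1-|t|)\operatorname{clip}_{[-\epsilon,\epsilon]}(t-\hat z_{g,r,j}),\qquad t\in[-1,1],$$
and put
$$h=\big(h_j(z_{g,r,j})\big)_{j\le b},\qquad\gamma=\gamma(h,F_{g,r}),\qquad v=Gh+H\gamma.$$
Then add $v_i\tanh(e_{g,r,i})$ to the score of user $(g,i)$.

By Lemma A.2(ii), $\|v\|_\infty\le\mu$, $\|\gamma\|_2\le\mu$, and the score of a frozen user never changes. The final scores thus satisfy $|s_u|\le\tau+\mu\le2\tau$. Let $F$ be the final set of frozen users in all groups.

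*Step 3: scores of non-members.* The noise variables of the non-members are independent of the coefficients, the members' records and the answers. Condition on $I$ and on everything except these noise variables. The weights $v$ of block $r$ then depend only on noise from earlier blocks. Since $\tanh(e)$ is centered and bounded by $1$, each score $s_u$ with $u\notin I$ is a martingale in $r$, and so is their sum. Consequently,
$$\mathbb Es_u^2\le\sigma^2\quad(u\notin I),\qquad\mathbb E\Big(\sum_{u\notin I}s_u\Big)^2\le M\sigma^2.$$
By Markov's inequality, outside a second and a third event,
$$\Big|\sum_{u\notin I}s_u\Big|\le10\sigma\sqrt M,\qquad|F\setminus I|\le\frac{100M}{L^2}=\frac{\nu_0\eta M}{50}.\tag{6}$$

*Step 4: scores of members.* Now condition instead on the sampled names, the keys, the mechanism's coins, the exact labels of the members, and the noise of the non-members. This fixes $\hat z$. The pairs $(z_{g,r},w_{g,r})$ remain independent, with densities on $[-1,1]^b\times\mathbb R^{N/4}$ proportional to
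$$p_{g,r}(z,w)=\prod_j\varphi(w_j/N)\prod_{i:(g,i)\in I}\varphi\big(y_{g,r,i}-(Gz+Hw)_i\big).$$
Under this conditioning, $F_{g,r}$ is a function of the coefficients of the earlier blocks of group $g$.

Let $\lambda=1/\sqrt K$. For each block, evaluated at its coefficients $(z,w)$, define
$$\Lambda_{g,r}=\frac{p_{g,r}(z+\lambda h,\ w+\lambda\gamma)}{p_{g,r}(z,w)}\prod_{j\le b}\big(1+\lambda h_j'(z_j)\big).$$
This equals $1$ for a skipped block. For any other block, its expectation given the earlier blocks is also $1$. Indeed, $\gamma$ does not depend on $w$, so integrating first over $w$ removes the translation by $\lambda\gamma$. Next, $|h_j'|\le2$ almost everywhere and $h_j(\pm1)=0$, so $t\mapsto t+\lambda h_j(t)$ is an increasing bi-Lipschitz bijection of $[-1,1]$. The product is the Jacobian of these substitutions.

It follows that $\mathbb E\prod_{g,r}\Lambda_{g,r}=1$. Outside a fourth event, we therefore have $\sum_{g,r}\log\Lambda_{g,r}\le5$.

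We bound the three parts of $\log\Lambda_{g,r}$ from below.

- Each member contributes $\log\varphi(e_i-\lambda v_i)-\log\varphi(e_i)\ge\lambda v_i\tanh e_i-\lambda^2\mu^2/2$.
- The density of the nuisance coefficients contributes at least $-\lambda\|\gamma\|_1/N\ge-\lambda\mu/\sqrt N\ge-\lambda/100$.
- The Jacobian contributes at least $\lambda\sum_jh_j'(z_j)-4\lambda^2b$, because $\log(1+t)\ge t-t^2$ for $|t|\le1/2$.

Let $\Sigma$ be the sum of $h_j'(z_{g,r,j})$ over all $\ell K$ coordinates. We sum over blocks, divide by $\lambda$, and use $\lambda M\sigma^2/2=\ell K/5000$. This gives
$$\sum_{u\in I}s_u\le-\Sigma+\ell K\Big(\frac1{5000}+\frac1{100}+\frac9{\sqrt K}\Big)\le-\Sigma+0.02\,\ell K.\tag{7}$$

*Step 5: choosing the set.* Let $\xi_u=1-\nu-\mathbf 1_{[u\in I]}$, so that $\operatorname{def}(U)=\sum_{u\in U}\xi_u$. The membership indicators are negatively correlated, and the variables $1-|z_{g,r,j}|$ are independent and uniform on $[0,1]$. By Chebyshev's inequality, outside a fifth and a sixth event,
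$$\Big|\sum_u\xi_u\Big|\le10\sqrt M,\qquad\sum_{g,r,j}(1-|z_{g,r,j}|)\ge0.45\,\ell K.\tag{8}$$
The analyst defines numbers $\phi_u\in[0,1]$ according to two cases. We analyze both under (5)–(8).

If $|F|>\eta M/25$, let $\phi_u=\mathbf 1_{[u\notin F]}$. Then
$$\sum_u\phi_u\xi_u=\sum_u\xi_u+\nu|F|-|F\setminus I|\ge\frac{\nu_0\eta}{50}M-10\sqrt M.$$

If $|F|\le\eta M/25$, let $\phi_u=\frac12+\frac{s_u}{4\tau}$. At most $\ell/100$ groups then contain a skipped block. In a block that is not skipped, almost surely,
$$h_j'(z_j)\ge(1-|z_j|)\mathbf 1_{[|z_j-\hat z_j|<\epsilon]}-\epsilon.$$
Since $\epsilon\le0.01$, (5) and (8) give $\Sigma\ge0.42\,\ell K$. By (7), $\sum_{u\in I}s_u\le-0.4\,\ell K$. Using (6), (8) and $\sqrt K=\rho^2N$, we obtain
$$\sum_u\phi_u\xi_u=\frac12\sum_u\xi_u+\frac1{4\tau}\Big((1-\nu)\sum_{u\notin I}s_u-\nu\sum_{u\in I}s_u\Big)\ge\frac{5\nu_0}L\rho M-10\sqrt M.$$

Let $c_1=\frac12\min\{\nu_0\eta/50,\ 5\nu_0/L\}$. In both cases, $\sum_u\phi_u\xi_u\ge2c_1\rho M-10\sqrt M$. The analyst puts each user $u$ in $U$ independently with probability $\phi_u$. The conditional variance of $\operatorname{def}(U)$ is at most $M/4$. Outside a seventh event,
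$$\operatorname{def}(U)\ge2c_1\rho M-15\sqrt M\ge c_1\rho M,$$
where the last inequality holds for large $K_0$ because $\rho M\ge K^{1/4}\sqrt M$. $\square$

It remains to turn a deficit into an error. As in Hardt & Ullman (2014), the keys serve as one-time pads.

**Proposition A.5.** *Assume (4), $k\ge2^\ell K$ and $d\ge7R\log_2n$. The fixed queries, followed by one more training error, force every mechanism to make an error of at least $c\rho$ with probability at least $0.45$.*

*Proof.* Let $U$ be given by Lemma A.4. Put $\Gamma=c_1\rho M$ and $t=\max\{0,\lfloor(1-\nu)|U|-\Gamma\rfloor\}$. The analyst draws a uniform bit $\omega$, and a uniform polynomial $\Pi$ over $\mathbb F$ of degree at most $t$ with $\Pi(0)=\omega$. For $u\in U$, let $\mathrm{enc}_u=\Pi(u)+\mathrm{key}_u$. Writing $u(x)$ and $\mathrm{key}(x)$ for the name and key in a record, the last query is
$$q^*(S)=\min_{\substack{\deg\Pi'\le t\\\Pi'(0)=0}}\ \frac1n\sum_{x\in S}\mathbf 1\big[u(x)\in U\text{ and }\Pi'(u(x))+\mathrm{key}(x)\ne\mathrm{enc}_{u(x)}\big].$$
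This is a training error, and it is determined by $U$ and $(\mathrm{enc}_u)_{u\in U}$.

Suppose that $\operatorname{def}(U)\ge\Gamma$. Then
$$|U\cap I|\le t\le(1-\nu)|U|-\Gamma.$$
If $\omega=0$, the choice $\Pi'=\Pi$ shows that $q^*(P)=0$. If $\omega=1$, every admissible $\Pi'$ differs from $\Pi$, and so agrees with it on at most $t$ users. For a fresh sample $S'$ with set of users $I'$, this gives $nq^*(S')\ge|U\cap I'|-t$. Taking expectations, $q^*(P)\ge\Gamma/n$.

Condition on everything drawn before $\omega$, and on all of the mechanism's coins, except for the keys of the non-members. Those keys have played no role so far, so they remain independent and uniform. The values of $\Pi$ at the at most $t$ nonzero points of $U\cap I$ are independent and uniform for either value of $\omega$. The other values are masked by the keys of non-members. Thus $(\mathrm{enc}_u)_{u\in U}$ is uniform for either value of $\omega$, and the last answer is independent of $\omega$. Its error is therefore at least $\Gamma/(2n)\ge c_1\rho/(4C_0)$ with conditional probability at least $1/2$.

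Both alternatives of Lemma A.4 are determined by the variables on which we conditioned. With probability at least $0.9/2$, some answer has error at least $\min\{\alpha_0,\ c_1\rho/(4C_0)\}\ge c\rho$. $\square$

We can now choose the parameters.

*Proof of Theorem 3.2.* Let $R_0=\lfloor d/(7\log_2n)\rfloor\ge1$ and $\Theta=\min\{n^2,\Phi(k,nR_0)\}$. Since $R_0\ge c\,d/\log n$, it suffices to force an error of $c\,\Theta^{1/4}/\sqrt n$.

If $\Theta$ is below a universal constant, one statistical query suffices. Indeed, for small $c$, samples of size $n$ from the Bernoulli laws with means $\frac12\pm c/\sqrt n$ are within total variation distance $0.1$. We may thus assume that $\Theta$, and hence $n$, exceeds any required constant.

Given $\ell\le n/(4C_0)$, take $N=4\lfloor n/(4C_0\ell)\rfloor$, so that $C_0\ell N\le n\le2C_0\ell N$. By Proposition A.5, it remains to choose $\ell$, $b$ and $R\le R_0$ satisfying (4), $2^\ell K\le k$ and $\rho^4\ge c\,\Theta/n^2$.

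*Case $k<2nR_0$.* Take $\ell=1$ and $K^*=\min\{k/2,\ R_0N/4,\ N^2\}$. Then $K^*\ge c\min\{k,n^2\}\ge c\,\Theta$. Let $b=\min\{N/4,\lfloor K^*\rfloor\}$ and $R=\lfloor K^*/b\rfloor$. We have $R\le R_0$ and $K^*/2\le K\le K^*$. All requirements hold, since $\Theta$ is large and $\rho^4=K/N^2$.

*Case $k\ge2nR_0$.* Take
$$\ell=\min\Big\{\Big\lfloor\log_2\frac k{nR_0}\Big\rfloor,\ \Big\lfloor\frac n{8C_0K_0}\Big\rfloor\Big\},\qquad b=\frac N4,\qquad R=\min\{R_0,N\}.$$
Then $\ell\ge1$ and $N\ge4K_0$, so $K_0\le K\le N^2$. Also $2^\ell K\le kN/(4n)\le k$, and
$$\rho^4=\frac14\min\Big\{\frac{R_0}N,1\Big\}\ge\frac14\min\Big\{\frac{R_0\ell}n,1\Big\}.$$
If $\ell$ equals the first term of its minimum, then $nR_0\ell\ge c\,\Phi(k,nR_0)$. If it equals the second, then $R_0\ell/n\ge c$. In both cases $\rho^4\ge c\,\Theta/n^2$. $\square$

*Proof of Corollary 3.3.* Part (i) follows from the upper bound in (1), which holds for all $d\geq1$, and from $\Phi(k,nd)\le nd\log(1+k)$. For (ii), the assumption $k\ge(nd)^2$ gives $\Phi(k,nd/\log n)\ge nd\log k/(2\log n)$. Theorem 3.2 then yields
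$$\alpha\ge c'\min\Big\{1,\Big(\frac{d\log k}{n\log n}\Big)^{1/4}\Big\}$$
for a universal $c'>0$. When $\alpha<c'$, the minimum must equal its second term, and rearranging gives the claim. $\square$
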